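# One Linear Negative Control Outcome Identifies Causal Hazard Ratios without Valid Instruments, Apart from Two Explicit Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) analyses of time-to-event and binary outcomes face two obstacles: candidate IVs may be invalid, and even valid ones do not remove an unmeasured covariate from a nonlinear model. We show that a negative control outcome (NCO) can replace the IVs. Suppose that a scalar unmeasured covariate $U$ multiplies the hazard by $e^U$, that the NCO is a nonzero multiple of $U$ plus independent noise, and that censoring is independent given the observed regressors. The slope, the baseline hazards and all distributions are unknown. We prove that this model is identified if and only if it avoids two explicit exceptions, a collinear one and a gamma one. With exponential moments and finitely many baseline strata, we construct a root-$n$ asymptotically normal estimator in every identified case. Under stronger moments and a nondegeneracy condition on the observed law, the estimator also covers logistic and log-linear outcomes, several NCOs, and censoring that depends on $U$. If linearity of the NCO is relaxed to finite smoothness, no estimator without IVs attains a polynomial rate uniformly.

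**Keywords**: Cox model, Frailty, Instrumental variable, Measurement error, Mendelian randomization, Negative control outcome, Unmeasured covariates

## 1 Introduction

A valid IV is related to the treatment, affects the outcome only through the treatment, and is independent of unmeasured covariates. In Mendelian randomization, pleiotropy and population structure put the last two conditions in doubt. Orihara (2021) treated both violations as dependence between a candidate IV and one unobserved variable $U$. He screened the candidates with an NCO $M=M(U)+\varepsilon$, assuming that every invalid candidate has covariance with $M$ beyond a known margin. In a linear outcome model, his estimator is as precise as the generalized method of moments applied to the valid IVs.

For binary outcomes that paper uses an approximation, and it leaves time-to-event outcomes open. Better screening cannot settle these cases, because the usual IV estimating equations fail in logistic models even with valid IVs (Clarke and Windmeijer, 2012). With an unobserved multiplier of the hazard, or frailty, the information can be singular even when the regressors are exogenous (Hahn, 1994).

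We therefore ask what the NCO identifies on its own. Our positive results assume that it is linear in $U$, as in Orihara's simulations, with noise independent of all other variables.

1. If $e^U$ multiplies the hazard and censoring is independent, one NCO identifies the model, with exactly two exceptions (Theorem 1). The hazard may depend arbitrarily on time and on the observed regressors.
2. With exponential moments and finitely many baseline strata, root-$n$ estimation is possible outside these exceptions (Theorem 2).
3. With all exponential moments and a nondegeneracy condition, the same estimator handles binary outcomes without approximation, several NCOs, and dependent censoring (Theorem 3).

We also prove that, for an unknown smooth link $M(\cdot)$ with normal noise and no IV, the minimax rate is at best logarithmic (Theorem 4).

Earlier uses of an NCO need something in addition to it. Miao et al. (2018) need a second proxy, and Dukes et al. (2022) need an instrument whose bias is the same for the NCO and the outcome. Kuroki and Pearl (2014) and Vollmer et al. (2026) treat a single proxy whose error mechanism is known. Tchetgen Tchetgen (2014) and Park et al. (2024) require the NCO to be independent of the treatment given the untreated potential outcome. That generally fails here, since the outcome is random given $U$.

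Our setting also includes Cox regression with a mismeasured covariate (Prentice, 1982). The standard corrections use a known error law (Nakamura, 1992), replicates (Huang and Wang, 2000, 2001), or an instrument (Song and Wang, 2014). Bertrand et al. (2019) dispense with these by assuming normal errors and a bounded covariate. From the correction literature we borrow the fact that independent noise factors out of exponential weights. The closest results in spirit are those of Reiersøl (1950) and Schennach and Hu (2013), who characterize identification without side information for regressions with additive outcome errors. To our knowledge, Theorems 1 and 2 are the first such results for hazard regression with unknown baseline, covariate law and error law. Unlike Elbers and Ridder (1982), we allow the frailty to depend on the regressors.

Section 2 treats identification, Section 3 treats estimation and its limits, and Section 4 concludes. Lemmas and proofs are in the appendices.

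## 2 Situations where no valid instrumental variable is available

Let $S=(T,\boldsymbol X,\boldsymbol Z)$ collect the treatment, the covariates and the candidate IVs. The vector $\boldsymbol Z$ may be empty. The joint law of $S$ and the unobserved $U\in\mathbb R$ is unrestricted. The event time $Y^*$ follows

$$
\Pr(Y^*>y\mid S,U)=\exp\{-\Lambda(y,J)\,V\},\qquad V=\exp(\beta^\top D+U). \tag{2.1}
$$

The regressor $D\in\mathbb R^p$ and the stratum $J$ are known functions of $S$. We assume that no combination $\gamma^\top D$ with $\gamma\ne0$ is a function of $J$. Two choices are of particular interest.

- If $J$ is constant and $D=(T,\boldsymbol X)$, then (2.1) is the Cox model.
- If $J=S$ and $p=0$, then the effects of the treatment, the covariates and the candidate IVs are arbitrary and may vary in time.

Follow-up ends at time $\tau$. Each $\Lambda(\cdot,J)$ is continuous and nondecreasing, with $\Lambda(0,J)=0<\Lambda(\tau,J)<\infty$. The censoring time $C\le\tau$ satisfies

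$$
C\perp\!\!\!\perp (U,Y^*)\mid S,\qquad \Pr(C=\tau\mid S)>0. \tag{2.2}
$$

We observe $S$, $Y=\min(Y^*,C)$, $\Delta=1\{Y^*\le C\}$, and an NCO of the following kind.

**Definition 1.** A *linear NCO* is a variable $M=\alpha U+\varepsilon$ with $\alpha\neq0$ and $\varepsilon\perp\!\!\!\perp(S,U,Y^*,C)$. Both $\alpha$ and the law of $\varepsilon$ are unknown.

This is narrower than Orihara's definition in two respects: the link is linear, and the noise is also independent of $U$ and the outcome. It imposes no margin and no moment condition.

Replacing $(\Lambda,U)$ by $(c\Lambda,U-\log c)$, and shifting $\varepsilon$ accordingly, does not change the data. We call a model *identified* if every model of the above form with the same observed law has the same $\alpha$ and $\beta$ and, up to this replacement, the same $\Lambda$ on $[0,\tau]$ and the same law of $(S,U)$.

**Theorem 1.** *Assume (2.1), (2.2) and Definition 1. The model is identified if and only if neither of the following holds.*

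- **(E1)** *$U=g(J)+\gamma^\top D$ for some function $g$ and vector $\gamma$.*
- **(E2)** *$V=e^{g(J)}G$ for some function $g$ and some gamma variable $G$ independent of $S$.*

The proof is in Appendix B. It constructs observationally equivalent models with coefficient $\beta-\gamma$ under (E1) and $2\beta$ under (E2).

In the Cox model, both exceptions can be excluded from the observed law. Under (E1), $M$ is independent of $Y^*$ given $S$. Under (E2), $Y^*$ is independent of $S$. Hence the hazard ratio is identified whenever the NCO is prognostic given $S$ and survival has some crude association with $S$. For any choice of $J$, a conditionally normal $U$ with positive variance is never exceptional.

Suppose that (2.1) also describes the potential event times. Theorem 1 then identifies the counterfactual survival curves on $[0,\tau]$, provided that the counterfactual law of $J$ is absolutely continuous with respect to its observed law. It also identifies which candidates are independent of $U$. With $J=S$, it identifies direct effects of the candidates that bypass $U$, which covariance screening cannot detect.

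The mechanism is as follows. Those who fail at a given time are drawn from the risk set with weight $e^U$. Noise distorts this comparison, but in the same way in every risk set. Meanwhile, selection changes the shape of the law of $U$ over time, and this separates the slope from the noise. A gamma frailty keeps its shape among survivors (Hougaard, 1984), which is why it is exceptional.

## 3 Estimation without selecting instrumental variables

### 3.1 The proposed method and asymptotic properties

Put $W=\alpha U$ and $b=1/\alpha$, so that $M=W+\varepsilon$ and $U=bW$. Let $\theta=(\beta,b)$, with true value $\theta^0$, and write $\eta_i(\theta)=\beta^\top D_i+b^\top M_i$. Given $n$ independent observations, pair each case $i$ with the members $l$ of its risk set:

$$
w_{il}=\Delta_i\,1\{Y_l\ge Y_i,\ J_l=J_i\}.
$$

For real vectors $\xi$ and $\omega$, define

$$
\begin{aligned}
\hat A(\xi,\omega)&=\frac1{n(n-1)}\sum_{i\ne l}w_{il}\,e^{\eta_l(\theta)}\exp\{\mathrm i\xi^\top(S_i,Y_i)+\mathrm i\omega^\top M_i\},\\
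\hat B(\xi,\omega)&=\frac1{n(n-1)}\sum_{i\ne l}w_{il}\,e^{\eta_l(\theta)}\exp\{\mathrm i\xi^\top(S_l,Y_i)+\mathrm i\omega^\top M_l\}.
\end{aligned}
$$

At $\theta^0$, their expectations $A$ and $B$ differ only by factors that depend on $\omega$ and the noise law. Cross-multiplication removes these factors:

$$
\hat H(\theta)(\xi,\omega)=\frac{\hat A(\xi,\omega)\hat B(0,\omega)-\hat A(0,\omega)\hat B(\xi,\omega)}{\hat A(0,0)^2}. \tag{3.1}
$$

Let $H(\theta)$ be the same expression formed from $A$ and $B$. We view both as elements of the Hilbert space with inner product $\langle f,g\rangle=\operatorname{Re}\int f\bar g$, where the integral is over the standard normal law of $(\xi,\omega)$. Following the integrated-moment principle of Domínguez and Lobato (2004), set

$$
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\|\hat H(\theta)\|. \tag{3.2}
$$

No threshold, bandwidth or treatment model is involved. We use one regularity condition.

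**C.1** The stratum $J$ takes finitely many values. The set $\Theta$ is compact and convex, with $\theta^0$ in its interior, and
$$
\mathrm E\Big[(1+\|D\|+\|M\|)^4\sup_{\theta\in\Theta}e^{2\eta(\theta)}\Big]<\infty .
$$

**Theorem 2.** *Assume (2.1), (2.2), Definition 1 and C.1, and suppose that neither (E1) nor (E2) holds. Then the Gram matrix $\Omega=(\langle\partial_kH,\partial_{k'}H\rangle)_{k,k'}$ at $\theta^0$ is positive definite, and*

$$
\sqrt n(\hat\theta-\theta^0)\xrightarrow{L}N(0,\ \Omega^{-1}\Sigma\,\Omega^{-1}). \tag{3.3}
$$

*The matrix $\Sigma$ is given in Lemma 4, and the plug-in variance estimator is consistent. Moreover, the Breslow estimator*

$$
\hat\Lambda(y,j)=\sum_i\frac{\Delta_i1\{Y_i\le y,\ J_i=j\}}{\sum_l1\{Y_l\ge Y_i,\ J_l=j\}e^{\eta_l(\hat\theta)}}
$$

*satisfies $\sup_{y\le\tau,\,j}|\hat\Lambda(y,j)-c\Lambda(y,j)|=O_p(n^{-1/2})$, where $c=1/\mathrm E[e^{b^0\varepsilon}]$.*

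The constant $c$ is common to all strata. Taking $J=T$ for a binary treatment therefore gives root-$n$ estimates of the cumulative hazard ratio given $U$, without assuming that the treatment effect is proportional.

### 3.2 Extension to binary outcomes, several NCOs and dependent censoring

Now let $W\in\mathbb R^d$ be unobserved, with $M=W+\varepsilon$ and $U=b_0+b^\top W$. The noise vector is independent of all other variables, but its components may be dependent. Conditionally on $(S,W)$, we allow any of the following models.

| Model | Assumption | Cases | $w_{il}$ |
|---|---|---|---|
| Hazard | (2.1), with $C\le\tau$ and $C\perp\!\!\!\perp Y^*$ given $(S,W)$ | $\Delta=1$ | as above |
| Logistic | $Y=1$ with probability $\operatorname{expit}(\beta^\top D+U)$ | $Y=1$ | $Y_i(1-Y_l)$ |
| Log-linear | $Y=1$ with probability $\exp(\beta^\top D+U)$ | $Y=1$ | $Y_i$ |

In the binary models $J$ is constant. We assume that cases have positive probability, and write $\mathrm E_1$ for expectation among them.

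**C.2** The moment generating function of $(D,M)$ is finite everywhere. There are no $(\gamma,\delta)\ne0$ and function $h$ such that
$$
\mathrm E_1\big[\exp\{k(\gamma^\top D+\delta^\top M-h(Y,J))\}\mid S,Y\big]
$$
is almost surely constant for every integer $k$.

This condition concerns only the observed law. For a binary outcome, it excludes combinations of NCOs and regressors that look independent of $S$ among cases in all these moments. It is related to identification by heteroscedasticity (Lewbel, 2012), but other changes of shape also count.

**Theorem 3.** *In any of the three models, assume C.1 and C.2. Then $\theta^0$ is identified, (3.3) holds, and the plug-in variance estimator is consistent. Given finite moment generating functions, each of the following implies C.2.*

1. *Among cases, the law of $W$ given $(S,Y)$ has a fixed bounded support, no $\delta^\top M$ with $\delta\neq0$ is independent of $(S,Y)$, and no $\gamma^\top D$ with $\gamma\ne0$ is a function of $(Y,J)$.*
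2. *The model is logistic with $d=1$, $U=g(S)+\zeta$ for a nondegenerate $\zeta$ independent of $S$, and $Y$ is not independent of $S$.*

Consider a binary outcome and one NCO. By the first condition, if the unmeasured covariate has a fixed bounded support, an association between the NCO and the treatment among cases suffices to correct the confounding.

Condition C.2 cannot be dropped. Let $Y$ given $T$ be logistic with slope $\beta_c$. Let $W$ given $(T,Y)$ be $N(T+Y,1)$, and let $\varepsilon$ be $N(0,1)$. By Bayes' rule, $Y$ is logistic given $(T,W)$ with treatment coefficient $\beta_c-1$. It is also logistic given $(T,M)$, with coefficient $\beta_c-1/2$. The latter is a model with zero noise and the same observed law.

### 3.3 Nonlinear negative control outcomes

Fix an integer $k\ge1$, and let $\varphi$ be the standard normal density. Let $\mathcal P_k$ consist of the following models without covariates or IVs.

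- The treatment is Bernoulli$(1/2)$, and $W$ has density $e_t\varphi$ given $T=t$.
- We have $U=u(W)$ and $M=W+\varepsilon$, with independent standard normal noise.
- The functions $u(w)-w$ and $e_t(w)-1$, and their first $k$ derivatives, are bounded by $1/2$.
- The linear predictor is $\beta T+U$, with $|\beta|\le2$.

Thus $M=u^{-1}(U)+\varepsilon$ has a smooth increasing link.

**Theorem 4.** *For the uncensored Cox model with $\Lambda(y)=y$, and also for the logistic model, there is $c_k>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathcal P_k}\ \Pr\big\{|\hat\beta-\beta|\ge c_k(\log n)^{-3k-3}\big\}\ge\tfrac12 .
$$

The two models used in the proof converge to a linear model covered by Theorem 2 or Theorem 3. The loss is therefore caused by the unknown link, and it occurs although the noise law is known.

## 4 Conclusions and Future Works

Under (2.1) and (2.2), one linear NCO identifies the effects on the hazard outside (E1) and (E2), and under C.1 it estimates them at the parametric rate. No candidate IV has to be valid, and none has to be selected.

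The price lies in two structural assumptions. The NCO must be linear, and $U$ must account for all unobserved heterogeneity in the hazard. Theorem 4 shows that smoothness cannot replace the first. We have not relaxed the second.

Our limit theorems are pointwise and do not quantify the loss of precision near the exceptions. We do not claim that (3.2) is efficient, and we have not studied it numerically. The efficiency bound, and inference that remains valid near (E1) and (E2), are open.

## Appendix A. Important lemmas

Conditional expectations are computed from regular conditional laws. An almost sure identity that is continuous in a parameter therefore holds for all parameter values outside a single null set.

**Lemma 1.** *Let $(F_j,\tilde F_j)$ be a family of pairs of functions, continuous on $\operatorname{Re}z\ge0$ and holomorphic in its interior, with $F_j>0$ on $[0,\infty)$. Suppose that $\tilde F_j=hF_j$ on a segment of the imaginary axis, where $h$ does not depend on $j$. Then $\tilde F_j(x)/F_j(x)$ does not depend on $j$ for any $x\ge0$. If the functions are entire and $F_j>0$ on $\mathbb R$, the same holds for all real $x$.*

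*Proof.* The function $\tilde F_jF_{j'}-\tilde F_{j'}F_j$ vanishes on the segment. By Schwarz reflection and the identity theorem, it vanishes identically. ∎

The next lemma produces the two exceptions. Its first case gives global uniqueness, and its second gives the rank condition.

**Lemma 2.** *In the setting of Section 2, suppose that (E1) and (E2) both fail. Let $\Xi=\gamma^\top D+\delta U$, and let $f$ be $e^\Xi$ or $\Xi$. Assume that $\mathrm E[|f|Ve^{-sV}\mid S]<\infty$ for $s>0$, and put*
$$
R_k(s,S)=\frac{\mathrm E[fV^{k+1}e^{-sV}\mid S]}{\mathrm E[V^{k+1}e^{-sV}\mid S]}.
$$
*Suppose that one of the following holds for almost every $S$, all $s\in(0,\Lambda(\tau,J))$ and $k=0,1,2$, with constants $d_k$:*

1. *$f=e^\Xi$ and $R_k=a(s,J)\,d_k$;*
2. *$f=\Xi$ and $R_k=a(s,J)+d_k$.*

*Then $(\gamma,\delta)=0$.*

*Proof.* Write $L(s)=\mathrm E[Ve^{-sV}\mid S]$ and $L_f(s)=\mathrm E[fVe^{-sV}\mid S]$. Both are analytic on $(0,\infty)$, and $L_f^{(k)}=R_kL^{(k)}$. Differentiating this relation gives
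$$
R_k'=(R_{k+1}-R_k)\,L^{(k+1)}/L^{(k)},\qquad k=0,1 .
$$
In case 1, put $v=a'/a$ and $c_k=d_{k+1}/d_k-1$. In case 2, put $v=a'$ and $c_k=d_{k+1}-d_k$. In both cases,
$$
v(s,J)=c_0\,L'/L=c_1\,L''/L'. \tag{A.1}
$$

Suppose that $c_0\ne0$. Since $L'<0$, also $c_1\ne0$. On the given interval, $m=-L'/L$ depends only on $(s,J)$, and
$$
(1/m)'=LL''/(L')^2-1=c_0/c_1-1 .
$$
By the Cauchy–Schwarz inequality this constant is nonnegative. If it is zero, $V$ is degenerate given $S$. Then $V=m$ is a function of $J$, which gives (E1).

Otherwise call the constant $1/q$. By analyticity, $m=q/(s+r(J))$ on all of $(0,\infty)$, so $L=c(S)(s+r(J))^{-q}$. The identity $\int_0^\infty L=1$ forces $r(J)>0$ and $q>1$. Hence
$$
\mathrm E[e^{-sV}\mid S]=\int_s^\infty L=\{1+s/r(J)\}^{-(q-1)},
$$
which is (E2).

Therefore $c_0=0$, and (A.1) shows that $R_0$ depends only on $J$. Uniqueness of Laplace transforms, applied to $L_f=R_0L$, shows that $f$ is a function of $J$. So is $\Xi$. If $\delta\neq0$, this is (E1). Thus $\delta=0$, and the assumption on $D$ gives $\gamma=0$. ∎

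**Lemma 3.** *In any model of Section 3, $H(\theta^0)=0$. Assume C.1, and let $\Xi=\gamma^\top D+\delta^\top W$.*

*If $H(\theta)=0$ at $\theta=\theta^0+(\gamma,\delta)\in\Theta$, there are functions $a>0$ and $d$ such that, for all small $\omega$,*
$$
\mathrm E_1[e^\Xi e^{\mathrm i\omega^\top W}\mid S,Y]=a(Y,J)\,d(\omega)\,\mathrm E_1[e^{\mathrm i\omega^\top W}\mid S,Y]. \tag{A.2}
$$
*If the derivative of $H$ at $\theta^0$ in direction $(\gamma,\delta)$ vanishes, there are a real function $a$ and a function $d$ such that, for all small $\omega$,*
$$
\mathrm E_1[\Xi\, e^{\mathrm i\omega^\top W}\mid S,Y]=\{a(Y,J)+d(\omega)\}\,\mathrm E_1[e^{\mathrm i\omega^\top W}\mid S,Y]. \tag{A.3}
$$

*Proof.* In the hazard model,
$$
\Pr(Y\in dy,\Delta=1\mid S,W)=\Pr(Y\ge y\mid S,W)\,V\Lambda(dy,J).
$$
So the law of $(S,W)$ among cases at $(y,j)$ is its law on the risk set $\{Y\ge y,J=j\}$, reweighted by $e^{\beta^{0\top}D+b^{0\top}W}$. The same holds in the logistic model with the controls as the risk set, and in the log-linear model with the whole population.

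Let $\varrho(y,j)$ be the expectation of this weight times the indicator of the risk set. It is bounded, and it is almost surely positive among cases. Let $\pi$ be the probability of being a case, and put
$$
\psi(z)=\mathrm E e^{z^\top\varepsilon},\qquad a=\mathrm E_1[e^\Xi\mid Y,J],\qquad [f]_{\xi,\omega}=\mathrm E_1\big[\varrho f\,e^{\mathrm i\xi^\top(S,Y)+\mathrm i\omega^\top W}\big].
$$
Conditioning on the case in each pair and using independence of the noise, we obtain
$$
A=\pi\,\psi(b)\,\psi(\mathrm i\omega)\,[a]_{\xi,\omega},\qquad B=\pi\,\psi(b+\mathrm i\omega)\,[e^\Xi]_{\xi,\omega}.
$$
Thus $H$ equals
$$
[a]_{\xi,\omega}[e^\Xi]_{0,\omega}-[a]_{0,\omega}[e^\Xi]_{\xi,\omega} \tag{A.4}
$$
times a factor that is free of $\xi$ and nonzero for small $\omega$. At $\theta^0$ we have $a=e^\Xi=1$, so $H=0$.

Suppose that $H(\theta)=0$. By continuity, (A.4) vanishes for all $\xi$ and all small $\omega$. Fourier uniqueness in $\xi$ gives (A.2), with $d=[e^\Xi]_{0,\omega}/[a]_{0,\omega}$.

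Finally, put $\dot a=\mathrm E_1[\Xi\mid Y,J]$. The directional derivative of (A.4) at $\theta^0$ is
$$
[1]_{\xi,\omega}[\Xi-\dot a]_{0,\omega}-[1]_{0,\omega}[\Xi-\dot a]_{\xi,\omega}.
$$
The same argument gives (A.3), with $\dot a$ as the function $a$. ∎

To describe the variance, let $A_i$ and $B_i$ be the influence functions of the U-statistics $\hat A$ and $\hat B$ at $\theta^0$. If $k_{il}$ is the summand of $\hat A$, then $A_i=\mathrm E[k_{il}+k_{li}\mid\text{observation }i]-2A$, and similarly for $B_i$. A superscript $\circ$ means that $\xi$ is set to zero. Put
$$
H_i=\frac{A_iB^\circ+AB_i^\circ-A_i^\circ B-A^\circ B_i}{A(0,0)^2}.
$$

**Lemma 4.** *Assume C.1. If $\theta^0$ is the only zero of $H$ in $\Theta$ and $\Omega$ is positive definite, then (3.3) holds with $\Sigma=\operatorname{Var}\{(\langle\partial_kH(\theta^0),H_i\rangle)_k\}$. Replacing $\theta^0$ by $\hat\theta$ and expectations by sample averages estimates $\Omega$ and $\Sigma$ consistently.*

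*Proof.* By C.1, the summands of $\hat A$ and $\hat B$ and their first two $\theta$-derivatives have a square-integrable envelope that is free of $(\theta,\xi,\omega)$. Also, $A(0,0)$ is bounded away from zero on $\Theta$. The law of large numbers for U-statistics and the resulting Lipschitz bounds show that $\hat H$ and $\partial\hat H$ converge in probability, uniformly on $\Theta$. Hence $\hat\theta$ is consistent.

The Hoeffding decomposition gives $\sqrt n(\hat A-A)=n^{-1/2}\sum_iA_i+o_p(1)$ in norm. The same holds for $\hat B$, $\hat A^\circ$ and $\hat B^\circ$. These sequences are tight by the Hilbert space central limit theorem.

A product such as $\sqrt n(\hat A-A)(\hat B^\circ-B^\circ)$ is $o_p(1)$. Indeed, its second factor is $O_p(1)$ in supremum norm and $o_p(1)$ in the Hilbert norm, so multiplication by it tends to zero uniformly on compact sets. Therefore
$$
\sqrt n\,\hat H(\theta^0)=n^{-1/2}\sum_iH_i+o_p(1).
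$$
Insert $\hat H(\hat\theta)=\hat H(\theta^0)+\{\partial H(\theta^0)+o_p(1)\}(\hat\theta-\theta^0)$ into the first-order condition $\langle\partial\hat H(\hat\theta),\hat H(\hat\theta)\rangle=0$. This gives
$$
\sqrt n(\hat\theta-\theta^0)=-\Omega^{-1}n^{-1/2}\sum_i\langle\partial H(\theta^0),H_i\rangle+o_p(1),
$$
and (3.3) follows.

Averaging over $l$ estimates $A_i$, $B_i$ and their $\circ$ versions with mean squared error $O(1/n)$. The envelope controls the replacement of $\theta^0$ by $\hat\theta$. Thus $n^{-1}\sum_i\|\hat H_i-H_i\|^2=o_p(1)$, which proves the last claim. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Put $K(s,z)=\mathrm E[V^ze^{-sV}\mid S]$. By (2.2) and Definition 1, $C$ is independent of $(Y^*,M)$ given $S$. The Kaplan–Meier identity, applied given $(S,M)$, therefore determines
$$
\mathrm E[e^{\mathrm i\omega M}1\{Y^*>y\}\mid S]=\mathrm E[e^{\mathrm i\omega\varepsilon}]\,e^{-z\beta^\top D}K(\Lambda(y,J),z),\qquad z=\mathrm i\omega\alpha, \tag{B.1}
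$$
for $y\le\tau$. Conversely, (B.1) and the law of $(S,C)$ determine the observed law.

**Sufficiency.** Suppose that (E1) and (E2) fail. Mark an observationally equivalent model with tildes, and put $\kappa=\alpha/\tilde\alpha$ and $\gamma=\tilde\beta-\kappa\beta$.

The functions $K(\cdot,0)$ and $\tilde K(\cdot,0)$ are smooth on $(0,\infty)$, with negative derivatives. Setting $\omega=0$ in (B.1) thus gives $\tilde\Lambda=\Psi_J(\Lambda)$. Here $\Psi_J$ is smooth on $(0,\Lambda(\tau,J))$, with $\Psi_J'>0$ and $\Psi_J(0+)=0$.

Characteristic functions do not vanish near zero. So, for small imaginary $z$,
$$
\tilde K(\Psi_J(s),z/\kappa)=h(z)\,e^{z\gamma^\top D/\kappa}K(s,z), \tag{B.2}
$$
where $h$ does not depend on $(S,s)$. We extend this identity to real $z$.

If $\kappa>0$, both transforms are holomorphic on $\operatorname{Re}z>0$ and continuous up to the boundary, because $s>0$. Lemma 1 extends (B.2) to real $z\ge0$, with $h>0$.

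If $\kappa<0$, consider $\operatorname{Cov}(\arctan M,1\{Y^*>\tau\}\mid S)$. It equals the conditional covariance of two strictly monotone functions of $U$. It therefore has the sign of $-\alpha$ unless $U$ is degenerate given $S$. The same holds in the other model, where the sign is opposite. Hence both $U$ and $\tilde U$ are functions of $S$. The transforms are then entire, and Lemma 1 extends (B.2) to all real $z$.

Now differentiate (B.2) in $s$, using $\partial_sK(s,z)=-K(s,z+1)$:
$$
\Psi_J'(s)\,\tilde K\big(\Psi_J(s),(z+\kappa)/\kappa\big)=h(z)\,e^{z\gamma^\top D/\kappa}K(s,z+1).
$$
Applying (B.2) at $z+\kappa$ to the left side eliminates $\tilde K$:
$$
\frac{e^{\gamma^\top D}K(s,z+\kappa)}{K(s,z+1)}=\frac1{\Psi_J'(s)}\cdot\frac{h(z)}{h(z+\kappa)},\qquad z\ge0. \tag{B.3}
$$
For $z=0,1,2$, this is case 1 of Lemma 2 with
$$
f=e^{\gamma^\top D}V^{\kappa-1}=\exp\{(\tilde\beta-\beta)^\top D+(\kappa-1)U\}.
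$$
Its integrability condition holds because either $\kappa>0$ or $V$ is a function of $S$. Hence $\kappa=1$ and $\tilde\beta=\beta$.

By (B.3), $\Psi_J'$ is now a constant $c$, the same for all $J$. Thus $\tilde\Lambda=c\Lambda$. Finally, $\tilde K(cs,0)=K(s,0)$ on an interval, so $c\tilde V$ and $V$ have the same law given $S$.

**Necessity.** In both cases we keep the law of $(S,C)$ and take $\tilde\alpha=\alpha/2$.

Under (E1), take $\tilde U=2U$, $\tilde\beta=\beta-\gamma$, $\tilde\Lambda=e^{-g}\Lambda$ and $\tilde\varepsilon=\varepsilon$. The hazard and the NCO are unchanged.

Under (E2), we may assume that $G$ has shape $a$ and unit scale. Then
$$
K(\Lambda,z)=e^{zg}\,\frac{\Gamma(a+z)}{\Gamma(a)}\,(1+e^g\Lambda)^{-a-z}.
$$
Let $G_1$ and $G_2$ be unit-scale gamma variables with shapes $a/2$ and $(a+1)/2$, independent of each other and of $(S,C,\varepsilon)$. Define
$$
\tilde\beta=2\beta,\qquad \tilde V=e^{2g}G_1,\qquad 1+e^{2g}\tilde\Lambda=(1+e^g\Lambda)^2,\qquad \tilde\varepsilon=\varepsilon+\alpha\log(2\sqrt{G_2}),
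$$
and $\tilde U=\log\tilde V-\tilde\beta^\top D$. This model gives the same expression (B.1), except that $\Gamma(a+z)/\Gamma(a)$ is replaced by
$$
2^z\,\frac{\Gamma((a+z)/2)\,\Gamma((a+1+z)/2)}{\Gamma(a/2)\,\Gamma((a+1)/2)}.
$$
The two are equal by Legendre's duplication formula. ∎

### B.2 Proof of Theorem 2

Put $s=\Lambda(Y,J)$. By (2.2), the law of $V$ among cases given $(S,Y)$ is its law given $S$, reweighted by $Ve^{-sV}$. Among cases, $s$ has a positive density on $(0,\Lambda(\tau,J))$ given $S$, and $Y$ is almost surely a function of $(s,J)$.

With $z=\mathrm i\omega\alpha$, we have $e^{\mathrm i\omega W}=V^ze^{-z\beta^{0\top}D}$. The last factor cancels from (A.2) and (A.3). Apply Lemma 1 with $F=\mathrm E[V^{1+z}e^{-sV}\mid S]$ and, respectively,
$$
\tilde F=a^{-1}\mathrm E[e^\Xi V^{1+z}e^{-sV}\mid S]\qquad\text{or}\qquad\tilde F=\mathrm E[(\Xi-a)V^{1+z}e^{-sV}\mid S].
$$
The required integrability follows from C.1. We obtain case 1 or case 2 of Lemma 2 for almost every $(S,s)$. Since $R_k$ is continuous in $s$, we may take $a$ continuous, and the relations then hold for every $s$ in the interval.

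In both cases Lemma 2 gives $(\gamma,\delta)=0$. By Lemma 3, $\theta^0$ is the only zero of $H$ in $\Theta$, and $\Omega$ is positive definite. Lemma 4 gives (3.3) and consistency of the variance estimator.

For the Breslow estimator, fix $j$. Let $F(y)=\Pr(\Delta=1,Y\le y,J=j)$, with empirical version $\hat F$. Let $r(y)=\psi(b^0)\varrho(y,j)$, and let $\hat r(y)=n^{-1}\sum_l1\{Y_l\ge y,J_l=j\}e^{\eta_l(\hat\theta)}$. Then $r$ is monotone, $r(\tau)>0$, and $c\Lambda=\int dF/r$. By (3.3), C.1 and Donsker's theorem for weighted distribution functions, $\hat F-F$ and $\hat r-r$ are uniformly $O_p(n^{-1/2})$. The claim follows from
$$
\hat\Lambda-c\Lambda=\int(1/\hat r-1/r)\,d\hat F+\int(1/r)\,d(\hat F-F),
$$
after integrating the last term by parts. ∎

### B.3 Proof of Theorem 3

Put $\phi(z)=\mathrm E_1[e^{z\Xi}\mid S,Y]$. It is entire and positive on $\mathbb R$, with $\phi(0)=1$. Take $\omega$ proportional to $\delta$ in Lemma 3 and apply Lemma 1.

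Equation (A.2) gives $\phi(k+1)=a(Y,J)\,d_k\,\phi(k)$ for every integer $k$. Hence $a^{-k}\phi(k)$ is constant. Equation (A.3) shows that $\phi'(x)/\phi(x)-a(Y,J)$ is nonrandom for every real $x$. Hence $e^{-ka}\phi(k)$ is constant.

Replacing $W$ by $M$ multiplies $\phi(k)$ by the constant $\psi(k\delta)$. So C.2 forces $(\gamma,\delta)=0$ in both cases, and Lemma 4 applies. Under C.2 the set $\Theta$ may be arbitrarily large. Thus $\theta^0$ is the only zero of $H$, and it is identified.

It remains to check the two sufficient conditions. Suppose that the moments in C.2 are constant, and replace $M$ by $W$ in them.

*Condition 1.* As $k\to\infty$, the $k$th root of $\mathrm E_1[e^{k\delta^\top W}\mid S,Y]$ tends to the maximum of $e^{\delta^\top w}$ on the common support. Hence $\gamma^\top D-h(Y,J)$ is constant, and $\gamma=0$. The bounded variable $e^{\delta^\top W}$ then has constant conditional moments, so it is independent of $(S,Y)$ among cases. The same is true of $\delta^\top M$, so $\delta=0$.

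*Condition 2.* If $\delta=0$, then $\gamma^\top D$ is constant and $\gamma=0$. Otherwise write $\Xi=\ell(S)+\delta_1\zeta$ with $\delta_1\ne0$, and put $\mu=\beta^{0\top}D+g(S)$. For every integer $k$, the quantity
$$
e^{k\ell(S)}\,\frac{\mathrm E_\zeta[e^{k\delta_1\zeta}\operatorname{expit}(\mu+\zeta)]}{\mathrm E_\zeta[e^{k\delta_1\zeta}]\ \mathrm E_\zeta[\operatorname{expit}(\mu+\zeta)]}
$$
does not depend on $S$. Let $\zeta^+\le\infty$ be the upper endpoint of $\zeta$. As $k\delta_1\to\infty$, the fraction tends to the positive finite limit
$$
\operatorname{expit}(\mu+\zeta^+)\big/\mathrm E_\zeta[\operatorname{expit}(\mu+\zeta)].
$$
Comparing two values of $S$ shows that $\ell$ and this limit are both constant. The limit is strictly decreasing in $\mu$, because $\operatorname{expit}$ is increasing and strictly log-concave and $\zeta$ is nondegenerate. Hence $\mu$ is constant and $Y$ is independent of $S$, a contradiction. ∎

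### B.4 Proof of Theorem 4

We combine Le Cam's two-point method with moment matching, a device used by Lepski et al. (1999). Constants $C$ do not depend on $n$.

In both models the outcome is a function of $\beta T+U+\nu$, where $\nu$ is an independent Gumbel or logistic variable. It suffices to prove the bound when this sum is observed. The density $f$ of $\nu$ is holomorphic and bounded on $|\operatorname{Im}z|\le1$, and its $L^1$ norms on horizontal lines in this strip are bounded. Cauchy's formula gives $\|f^{(j)}\|_1\le C\,j!$.

**Construction.** Let $N=\lceil2\log n\rceil$, $\epsilon=N^{-k}/8$ and $h=N^{-2k-3}/32$. Let $\vartheta$ be uniform on $[0,2\pi)$, and let $P_j$ be the Chebyshev polynomial with $P_j(\cos x)=\cos jx$. Define
$$
c_j=\mathrm E P_j(\cos\vartheta-h),\qquad p(x)=1+2\sum_{j=1}^Nc_j\cos jx .
$$
Markov's polynomial inequality gives $|P_j^{(l)}|\le j^{2l}$ on $[-1,1]$. Hence $|c_j|\le e^{hj^2}-1\le2hN^2$ for $1\le j\le N$. It follows that $p(Nw)-1$ and its first $k$ derivatives are bounded by $1/8$.

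By orthogonality, $\mathrm E[p(\vartheta)P_j(\cos\vartheta)]=c_j$ for $0\le j\le N$. Therefore, for every polynomial $q$ of degree at most $N$,
$$
\mathrm E[p(\vartheta)\,q(\cos\vartheta+h)]=\mathrm E[q(\cos\vartheta)]. \tag{B.4}
$$

Both models use $u(w)=w+\epsilon\cos Nw$ and $e_0=1$. The first has $\beta=1$ and $e_1=1$. The second has $\beta=1+\epsilon h$ and $e_1(w)$ proportional to $p(Nw)$. Both belong to $\mathcal P_k$, and they agree when $T=0$.

**The phase is almost independent.** Let $W$ be standard normal. Consider the joint density of $(M,\,W+\nu,\,NW\bmod2\pi)$. Its $l$th Fourier coefficient in the last variable is
$$
\int e^{\mathrm ilNw}\varphi(w)\,\varphi(m-w)\,f(v-w)\,dw .
$$
Shifting the contour by $\pm\mathrm i$ bounds its $L^1(dm\,dv)$ norm by $Ce^{-|l|N}$. We may therefore replace the phase $NW\bmod 2\pi$ by an independent uniform $\vartheta$, at a cost of $Ce^{-N}$ in total variation. The same bound holds after reweighting by the bounded function $p$ and normalizing.

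**Comparison.** Let $F$ be the density of $(M,1+W+\nu)$ for standard normal $W$. After the replacement, the two densities given $T=1$ are
$$
\mathrm E\,F(m,v-\epsilon\cos\vartheta)\qquad\text{and}\qquad\mathrm E\big[p(\vartheta)F(m,v-\epsilon(\cos\vartheta+h))\big].
$$
By (B.4), their Taylor expansions in $\epsilon$ agree through order $N$. Since $\|\partial_v^{N+1}F\|_1\le C(N+1)!$, their $L^1$ distance is at most $C(2\epsilon)^{N+1}\le Ce^{-N}$.

The laws of $n$ observations are thus within $Cne^{-N}\le C/n$ in total variation. Their coefficients differ by $\epsilon h=N^{-3k-3}/256$. Le Cam's two-point inequality completes the proof. ∎
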